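\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\DD}{\mathrm{DD}}
\newcommand{\XDD}{\mathrm{XDD}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}

\title{Extrapolating the Double Diagonal: An Arbitrarily Small Exposure Tilt Suffices to Identify the Global Treatment Effect in Mean Field Marketplaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competition for inventory biases marketplace experiments, and two-sided randomization reduces this bias without removing it. We determine what one steady-state experiment can reveal about the global treatment effect (GTE) in the mean field booking model, when assignment ignores types and only cohort-level booking rates are observed. The answer depends on the design's \emph{tilt}: how much it changes the exposure of customer cohorts to listing cohorts. With no tilt, every design confuses two markets whose GTEs have opposite signs. With an arbitrarily small tilt, one explicit design with countably many cohorts identifies the GTE exactly, for any heterogeneity, market balance and effect size. With $K$ cohorts, a fixed linear combination of Double Diagonal contrasts has bias exponentially small in $K$, uniformly over markets whose matching intensities obey a known bound. No linear estimator improves on exponential decay at bounded tilt. Removing the bias is statistically expensive. For independent Poisson booking counts at scale $N$, the minimax error over the same markets is $N^{-\Theta(1/\log\log N)}$ at every positive finite tilt, whereas splitting the market completely gives $O(N^{-1/2})$.
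\end{abstract}

\section{Introduction}

A booking platform that tests a feature wants to know how total bookings would change if everyone received it. This is the \emph{global treatment effect} (GTE). An ordinary A/B test measures something else, because its two arms share one market. A listing booked in one arm is unavailable in the other, the customer who wanted it books a substitute, and that booking displaces someone else in turn.

\citet{johari2022} studied this problem in a mean field model. They showed that one-sided randomization becomes unbiased under extreme market imbalance, and proposed two-sided randomization (TSR) for the cases in between. \citet{chawla2026} asked which linear combination of the four TSR booking rates is least biased. Their Double Diagonal (DD) estimator rests on an appealing idea: the GTE is a difference in available inventory, so one should compare the inventory of treated and control listings. They compare DD with the naive TSR estimator for small effects in a balanced market with one type on each side. Even there, both biases are of the same order as the effect. Can cohort booking rates from a single shared market recover the GTE at all?

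\paragraph{Our Contributions.} We allow any number of cohorts, and we let the platform \emph{tilt} exposure by showing some listing cohorts slightly more often to some customer cohorts. Throughout, assignment ignores types, and the data are the cohort booking rates in one steady state.

\begin{enumerate}
\item \textbf{An impossibility result.} Without tilt, no design and no estimator determines the sign of the GTE in every market.

\item \textbf{Exact identification.} An arbitrarily small tilt, spread over countably many cohorts, identifies the GTE in every market of the model. The same design works for any unknown analytic choice model that satisfies two monotonicity conditions.

\item \textbf{An estimator with exponentially small bias.} The \emph{Extrapolated Double Diagonal} (XDD) estimator is a linear combination of DD contrasts. Given a bound on matching intensities, its bias decays exponentially in the number of cohorts, at any effect size. At bounded tilt, no linear estimator has worst-case bias, relative to the effect size, that decays faster than exponentially.

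\item \textbf{The cost of sharing a market.} Under Poisson sampling at scale $N$, the minimax error over markets with bounded intensities is $N^{-\Theta(1/\log\log N)}$ at every positive finite tilt. Thus no polynomial rate is possible while exposures stay within fixed factors of their usual values.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:design} set up the market and the designs, and Section~\ref{sec:xdd} constructs the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} works through a benchmark market, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

We use the model of \citet{johari2022} and the inventory comparison of \citet{chawla2026}. TSR belongs to the multiple randomization designs of \citet{masoero}, whose analysis assumes local interference. \citet{li2022} and \citet{johari2026} study which side of a market to randomize. The latter give conditions, covering choice models beyond logit, under which randomizing the short side removes the leading bias as imbalance grows. Our results need no imbalance. \citet{menzel2025} shows in general equilibrium models that a single realized population may reveal only partial responses. Our impossibility result has the same flavor.

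The closest design is the budget split of \citet{liu2021}, which divides the market into two isolated copies. In our notation it has infinite tilt. Isolation thins each customer's catalog, at a cost studied by \citet{shen2026}. \citet{habibi2025} keep the catalog intact and use ranking priority to vary the exposure of user groups to item groups. So the use of exposure as a design variable is not new. To our knowledge, it is new that an arbitrarily small change in exposure gives exact identification, and that bounded changes cannot give a polynomial rate.

Other corrections use more information than cohort totals. \citet{wager2021} and \citet{munro2025} perturb payments or prices to estimate marginal equilibrium effects. \citet{bright2025} use the platform's matching linear program. \citet{farias2022} and \citet{johari2025} use time-ordered outcomes to estimate a policy gradient, which approximates the GTE up to a Taylor error.

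Our tools are classical. The estimator is a Richardson extrapolation, in the spirit of \citet{cook1994}. \citet{cortez2022} extrapolate in the treated fraction across the stages of a rollout, whereas we extrapolate across cohorts that coexist in one equilibrium. Our analyticity bound adapts the half-plane argument of \citet{heilmann1972} for monomer--dimer systems. The lower bounds use mixtures that cancel low-degree polynomials, as in \citet{lepski1999}.

\section{The Mean Field Market Model}\label{sec:model}

\subsection{Model Primitives}

There are finitely many customer types $i$ and listing types $j$. Customers of type $i$ arrive at rate $\lambda_i>0$ and have outside option $a_i>0$. Listings of type $j$ have mass $\rho_j>0$, and an occupied one returns at rate $\tau_j>0$. When the available masses are $s_j$, a customer of type $i$ books type $j$ with probability
\[
\frac{P_{ij}s_j}{a_i+\sum_kP_{ik}s_k}.
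\]
The propensity matrix $P\ge0$ equals $P^0$ under control and $P^1$ under treatment. We call $c_j=\tau_j\rho_j$ the \emph{capacity} of type $j$, and choose the unit of time so that $\sum_jc_j=1$.

\subsection{Steady-State Equilibrium}

Let $u_i$ be the probability that a customer of type $i$ does not book, and let $v_j=s_j/\rho_j$. Define the \emph{matching intensities}
\[
A^t_{ij}=\frac{\rho_jP^t_{ij}}{a_i},\qquad B^t_{ji}=\frac{\lambda_iP^t_{ij}}{a_i\tau_j},\qquad t\in\{0,1\}.
\]
They satisfy $\lambda_iA^t_{ij}=c_jB^t_{ji}$, and any nonnegative matrices with this property come from a market. When everyone is in arm $t$, bookings balance returns exactly when
\begin{equation}\label{eq:global}
1/u=1+A^tv,\qquad 1/v=1+B^tu .
\end{equation}
Reciprocals and products of vectors are taken coordinatewise.

\begin{lemma}\label{lem:unique}
For nonnegative matrices $A,B$ and vectors $b,b'\ge1$, the system $1/u=b+Av$, $1/v=b'+Bu$ has a unique positive solution. Updating $u$ and $v$ alternately, starting from $v=0$, converges to it.
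\end{lemma}

\begin{proof}
Each update reverses order, so the iterates of $v$ increase. They are at most $1$, so they converge to a positive solution. Given two positive solutions, let $\kappa\ge1$ be the largest ratio between corresponding coordinates, in either direction. If $\kappa>1$, the constant terms $b,b'$ make all ratios of right-hand sides strictly smaller than $\kappa$, a contradiction.
\end{proof}

\subsection{Global Treatment Effect}

The total booking rate is $\sum_jc_j(1-v_j)$. If $v^0$ and $v^1$ solve \eqref{eq:global} in the two arms, then
\begin{equation}\label{eq:gte}
\GTE=\sum_jc_j\,(v_j^0-v_j^1).
\end{equation}

\begin{definition}[Market Class]
Let $\|\cdot\|$ denote the largest absolute row sum. For $\Lambda\ge1$ and $\eps>0$, the class $\cM(\Lambda,\eps)$ consists of the markets with
\[
\|A^t\|,\ \|B^t\|\le\Lambda\quad(t=0,1),\qquad \|A^1-A^0\|,\ \|B^1-B^0\|\le\eps .
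\]
\end{definition}

Every market lies in some such class. The number of types is unrestricted, the treatment may help some pairs and hurt others, and $\eps$ need not be small.

\section{Tilted Two-Sided Experiments}\label{sec:design}

\subsection{Designs}

A \emph{design} places each customer in cohort $d$ with probability $\alpha_d>0$ and each listing in cohort $z$ with probability $\beta_z>0$, independently of type. For each pair of cohorts it fixes an arm $f_{dz}\in\{0,1\}$ and an \emph{exposure} $w_{dz}\ge0$. The propensity between $(i,d)$ and $(j,z)$ is then $w_{dz}P^{f_{dz}}_{ij}$. A platform implements this by multiplying the chance that a listing enters a consideration set by $w_{dz}$. We require exposure to be balanced:
\begin{equation}\label{eq:balance}
\sum_z\beta_zw_{dz}=1\quad\text{for all }d,\qquad \sum_d\alpha_dw_{dz}=1\quad\text{for all }z.
\end{equation}
Designs have finitely many cohorts unless we say otherwise.

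\begin{definition}[Tilt]
The \emph{tilt} of a design is $\sup_{d,z}|\log w_{dz}|\in[0,\infty]$.
\end{definition}

Customer randomization, listing randomization and TSR have tilt $0$. The budget split has two equal cohorts per side, $w_{dz}=2\cdot\one[d=z]$ and $f_{dz}=dz$, so its tilt is infinite.

\subsection{Cohort Booking Rates}

The experimental steady state has one vector $u_d$ for each customer cohort and one vector $v_z$ for each listing cohort:
\begin{equation}\label{eq:exp}
1/u_d=1+\sum_z\beta_zw_{dz}A^{f_{dz}}v_z,\qquad
1/v_z=1+\sum_d\alpha_dw_{dz}B^{f_{dz}}u_d .
\end{equation}
If $P^1=P^0$, then by \eqref{eq:balance} every cohort is at the original steady state. So the tilt alone changes no customer's booking probability and no listing's occupancy.

An estimator is a function of the cohort booking rates
\[
Q_{dz}=\alpha_d\beta_zw_{dz}\sum_{i,j}\lambda_iA^{f_{dz}}_{ij}u_{d,i}v_{z,j}.
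\]
It does not see types. By \eqref{eq:exp}, the normalized booking rate of listing cohort $z$ is
\begin{equation}\label{eq:qbar}
\bar Q_z:=\frac1{\beta_z}\sum_dQ_{dz}=\sum_jc_j(1-v_{z,j}).
\end{equation}

\section{The Extrapolated Double Diagonal Estimator}\label{sec:xdd}

Under TSR, the DD estimator is $\bar Q_1-\bar Q_0$. Comparing \eqref{eq:gte} with \eqref{eq:qbar}, it would be exact if each listing cohort met only the customers of its own arm. Our design takes several very small steps toward that situation at the same time. Each customer cohort gives a fraction $\sigma$ of its attention to a partner listing cohort and the rest to a common pool. We call $\sigma$ the \emph{affinity}.

\begin{definition}[Paired Design]
Choose distinct affinities $\sigma_r\in[0,1)$ and shares $\beta_r>0$ with $\sum_r\beta_r=\frac12$. Each side has cohorts $(t,r)$, $t\in\{0,1\}$, of share $\beta_r$. For a cohort $d=(t,r)$ write $t_d=t$, $\sigma_d=\sigma_r$ and $\beta_d=\beta_r$. With $\bar\sigma=\sum_d\beta_d\sigma_d$, set
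\[
f_{dz}=t_dt_z,\qquad
w_{dz}=\frac{\sigma_d}{\beta_d}\one[d=z]+\frac{(1-\sigma_d)(1-\sigma_z)}{1-\bar\sigma}.
\]
The \emph{DD contrast at level $r$} is $\DD_r=\bar Q_{(1,r)}-\bar Q_{(0,r)}$.
\end{definition}

The pool weights $\pi_z=\beta_z(1-\sigma_z)/(1-\bar\sigma)$ sum to one, and
\begin{equation}\label{eq:pool}
\beta_zw_{dz}=\sigma_d\one[d=z]+(1-\sigma_d)\pi_z .
\end{equation}
Since $w$ is symmetric, it is balanced. For $\delta\in(0,1]$ we use two paired designs:
\[
\cD_n(\delta):\ \beta_r=\frac1{2n},\ \ \sigma_r=\frac{\delta r}{4n^2}\ \ (0\le r<n);\qquad
\cD_\infty(\delta):\ \beta_r=2^{-r-1},\ \ \sigma_r=\delta\,2^{-r-2}\ \ (r\ge1).
\]
In both, $\sigma_r\le\delta\beta_r/2\le\delta/4$. Hence $1-\delta/2\le w_{dz}\le1+\delta$, and the tilt is at most $\delta$.

All cohorts influence one another through the pool, and the state of the pool is unknown. The next lemma shows why this does no harm. All levels face the same pool, and at affinity one the pool drops out.

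\begin{lemma}[Affinity Curve]\label{lem:curve}
Fix the steady state of a paired design, and put
\[
\bar A^t=\sum_z\pi_zA^{t\,t_z}v_z,\qquad \bar B^t=\sum_d\pi_dB^{t\,t_d}u_d .
\]
For $\sigma\in[0,1]$, let $(u^t(\sigma),v^t(\sigma))$ be the positive solution of
\begin{equation}\label{eq:curve}
1/u=1+(1-\sigma)\bar A^t+\sigma A^tv,\qquad 1/v=1+(1-\sigma)\bar B^t+\sigma B^tu ,
\end{equation}
and let $\Delta(\sigma)=\sum_jc_j\bigl(v_j^0(\sigma)-v_j^1(\sigma)\bigr)$. Then
\[
\Delta(\sigma_r)=\DD_r\ \text{ for every }r,\qquad \Delta(1)=\GTE .
\]
\end{lemma}

\begin{proof}
Substitute \eqref{eq:pool} into \eqref{eq:exp}. The two cohorts labeled $(t,r)$ solve \eqref{eq:curve} at $\sigma=\sigma_r$, so Lemma~\ref{lem:unique} and \eqref{eq:qbar} give the first claim. At $\sigma=1$, system \eqref{eq:curve} is \eqref{eq:global}, so \eqref{eq:gte} gives the second.
\end{proof}

The experiment therefore gives exact values of $\Delta$ near $0$, and we want its value at $1$. We interpolate by a polynomial in $\sigma/(1+L\sigma)$ and evaluate at $\sigma=1$.

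\begin{definition}[XDD Estimator]
For a paired design with levels $0,\dots,n-1$ and a parameter $L\ge0$,
\begin{equation}\label{eq:xdd}
\XDD=\sum_{r=0}^{n-1}\gamma_r\,\DD_r,\qquad
\gamma_r=\Bigl(\frac{1+L\sigma_r}{1+L}\Bigr)^{n-1}\prod_{k\ne r}\frac{1-\sigma_k}{\sigma_r-\sigma_k}.
\end{equation}
\end{definition}

The design $\cD_1(\delta)$ is TSR with equal arms, and in that design XDD is DD.

\section{Theoretical Analysis}\label{sec:theory}

Our first four results concern exact booking rates. The fifth uses the following model of sampling noise.

\begin{definition}[Minimax Error]
At \emph{scale} $N$, the platform observes independent Poisson counts with means $NQ_{dz}$. Let $R_\delta(N)$ be the infimum, over designs of tilt at most $\delta$ and all estimators based on these counts, of the worst-case root mean squared error for the GTE on $\cM(\Lambda,\eps)$.
\end{definition}

The design, including its number of cohorts, may depend on $N$.

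\begin{theorem}[Main Result]\label{thm:main}
Fix $\Lambda\ge1$ and $\eps>0$, and let $J=(8\Lambda+1)(16\Lambda+1)$.
\begin{enumerate}
\item[(i)] \textbf{Failure Without Tilt:} There is $c>0$, depending only on $\eps$, with the following property. For every design of tilt $0$, with finitely or countably many cohorts, two markets in $\cM(\Lambda,\eps)$ have identical rates $Q_{dz}$, while one has $\GTE\ge c$ and the other has $\GTE\le-c$.

\item[(ii)] \textbf{Identification:} Let $\delta\in(0,1]$. Any two markets with the same contrasts $\DD_1,\DD_2,\dots$ under $\cD_\infty(\delta)$ have the same GTE.

\item[(iii)] \textbf{Exponentially Small Bias:} Let $\delta\in(0,1]$ and $n\ge1$. Under $\cD_n(\delta)$ with $L=8\Lambda$, every market in $\cM(\Lambda,\eps)$ satisfies
\[
|\XDD-\GTE|\le128\,\eps\,J\,e^{-n/J}.
\]

\item[(iv)] \textbf{Exponential Lower Bound:} Let $\delta<\infty$. There is $c_\delta>0$ such that, for every design of tilt at most $\delta$ with $K$ listing cohorts and every estimator $\widehat G$ that is a linear or Lipschitz function of the rates,
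\[
\liminf_{\eta\to0}\ \frac1\eta\sup_{\cM(\Lambda,\eta)}|\widehat G-\GTE|\ \ge\ c_\delta\,100^{-K}.
\]

\item[(v)] \textbf{Three Regimes:} For all $N$, $R_0(N)\ge c$ and $R_\infty(N)\le2N^{-1/2}$. For each $\delta\in(0,\infty)$ and all $N\ge N_0(\delta,\Lambda,\eps)$,
\[
N^{-21/\log\log N}\ \le\ R_\delta(N)\ \le\ N^{-1/(700\Lambda^2\log\log N)}.
\]
\end{enumerate}
\end{theorem}

We now explain each part, and add two results that go further.

\subsection{Why Untilted Designs Fail}

Consider customers whom the treatment does not affect. Without tilt, they see the same average inventory in every cohort. The experiment therefore says nothing about how they respond when that average changes. A launch does change the average, and their response determines how many of the new bookings are displaced ones. Appendix~\ref{app:untilted} builds two markets that differ only in this response.

\subsection{Identification Beyond Logit Choice}

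A tilt gives different cohorts slightly different inventories, and so reveals the missing response. This argument does not depend on the logit formula.

Let $x$ list the exposure-weighted available masses that a customer faces, indexed by $k=(j,t)$, the listing type and the arm in which it is shown. Suppose customers arrive at total rate $\mu$, and a customer of random type books category $k$ with probability $x_kg_k(x)$. Bookings within a category are shared in proportion to exposure. Call $g\ge0$ \emph{regular} if it is real analytic on a neighborhood of the nonnegative orthant and, on that orthant,
\begin{itemize}
\item each $g_k$ is nonincreasing in every coordinate;
\item the total booking probability $\sum_kx_kg_k(x)$ is nondecreasing in every coordinate.
\end{itemize}
The model of Section~\ref{sec:model} is regular. So is any finite mixture of customers who consider a Poisson sample of listings and book the best acceptable one according to a ranking of categories.

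\begin{theorem}[General Choice Models]\label{thm:general}
Let $\delta\in(0,1]$. If two markets with regular, possibly different, choice models have steady states under $\cD_\infty(\delta)$ with the same contrasts $\DD_1,\DD_2,\dots$, then they have the same GTE.
\end{theorem}

The monotonicity conditions make $\Delta$ real analytic on $[0,1]$, and the affinities accumulate at $0$ (Appendix~\ref{app:general}). Theorem~\ref{thm:main}(ii) is a special case.

\subsection{Bias with Finitely Many Cohorts}

A quantitative bound needs a domain of analyticity that does not shrink as the number of types grows. The logit model provides one.

\begin{lemma}[Uniform Analyticity]\label{lem:analytic}
Let $r_0=1/(16\Lambda)$, and let $\Omega\subset\mathbb C$ be the open disc with diameter $(-r_0,1+r_0)$. For every paired design and every market in $\cM(\Lambda,\eps)$, the curve $\Delta$ extends holomorphically to $\Omega$, with $|\Delta|\le128\eps$.
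\end{lemma}

Theorem~\ref{thm:main}(iii) then follows from the interpolation error formula (Appendix~\ref{app:analytic}). Its constants are large. For small effects, ordinary polynomial extrapolation has a much better guarantee and needs no knowledge of $\Lambda$.

\begin{theorem}[Small Effects]\label{thm:small}
Let $P^1=P^0+\eta P'$, assumed nonnegative for small $\eta>0$, and write $A^1=A^0+\eta A'$. Let $(u,v)$ be the control steady state, and define
\[
\bar p=\max_i(1-u_i),\qquad \bar q=\max_j(1-v_j),\qquad h_{ij}=\lambda_iA'_{ij}u_iv_j .
\]
In any paired design with $n$ levels, XDD with $L=0$ satisfies
\[
\lim_{\eta\to0}\frac{|\XDD-\GTE|}{\eta}\ \le\ 2\,(\bar p\,\bar q)^{\lfloor(n-1)/2\rfloor}\sum_{i,j}|h_{ij}| .
\]
\end{theorem}

Here $\bar p$ is the largest booking probability, $\bar q$ is the largest occupancy, and $h$ is the change in booking flows before anyone adjusts. The proof (Appendix~\ref{app:small}) expands the effect along chains of displaced bookings. Each link of a chain carries a factor $\sigma$, so each added level accounts for one more link.

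\subsection{The Cost of Sampling Noise}

Under $\cD_n(\delta)$, the weights in \eqref{eq:xdd} have absolute sum at most $(22n/\delta)^n$. A sample at scale $N$ can thus support on the order of $\log N/\log\log N$ levels, which gives the upper bound in Theorem~\ref{thm:main}(v).

The lower bound shows that no other design avoids this cost. To first order, a design probes the market only at the nontrivial singular values of its exposure matrix, while a launch corresponds to the value $1$. At finite tilt these singular values stay away from $1$, and their squares have a bounded sum. Only a few of them can be large. A market can hide its GTE from those few, and the others are too small to detect it (Appendices~\ref{app:family} and~\ref{app:lower}).

\section{Evaluation in a Benchmark Market}\label{sec:example}

Take the market analyzed by \citet{chawla2026}: one type on each side, $\lambda=\rho=\tau=1$, $P^0=1$, $P^1=1+\eta$ and outside option $a$. The control occupancy is $q=1-\frac12(\sqrt{a^2+4a}-a)$. Equation~\eqref{eq:linear} in the appendix gives
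\[
\lim_{\eta\to0}\frac{\Delta(\sigma)}{\eta}=q(1-q)\,\frac{1+\sigma}{2(1+q\sigma)} .
\]
At $\sigma=1$, the function $1/(1+q\sigma)$ minus its polynomial interpolant equals $\frac1{1+q}\prod_r\frac{-q(1-\sigma_r)}{1+q\sigma_r}$. Hence, for $L=0$ and $\sigma_0=0$,
\begin{equation}\label{eq:benchmark}
\lim_{\eta\to0}\frac{\XDD-\GTE}{\GTE}=-\frac{1-q}{2}\prod_{r=1}^{n-1}\frac{-q(1-\sigma_r)}{1+q\sigma_r}.
\end{equation}
The case $n=1$ recovers their finding that DD underestimates. Each further level reverses the sign of the bias and multiplies its size by at most $q$. Table~\ref{tab:bias} gives examples.

\begin{table}[h]
\centering
\caption{Relative bias \eqref{eq:benchmark}, in percent, as the affinities tend to zero. Positive affinities give smaller magnitudes for $n\ge2$.}\label{tab:bias}
\medskip
\begin{tabular}{ccrrrr}
\toprule
$a$ & $q$ & DD ($n=1$) & $n=2$ & $n=3$ & $n=4$\\
\midrule
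$0.1$ & $0.730$ & $-13.5$ & $9.9$ & $-7.2$ & $5.3$\\
$1$ & $0.382$ & $-30.9$ & $11.8$ & $-4.5$ & $1.7$\\
$10$ & $0.084$ & $-45.8$ & $3.8$ & $-0.3$ & $0.03$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

Small tilts need very large samples. Take two equal levels with $\sigma_0=0$ and $L=0$, Poisson counts, and a treatment with no effect. With $\sigma_1=\frac12$, exposures lie in $[\frac13,\frac73]$ and the standard error of XDD is $\sqrt{10}$ times that of DD. With $\sigma_1=\frac1{10}$, exposures lie in $[0.85,1.26]$ and the factor is about $19$.

Independent Poisson counts are an idealization, and we do not analyze the finite-market Markov chain. The constants in the exponents of our upper and lower bounds do not match. The lower bounds concern one fixed design observed through its steady-state cohort totals. They do not apply to methods that use observed types, a pre-experiment baseline, or variation over time.

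\section{Conclusion}\label{sec:conclusion}

No function of the four TSR booking rates recovers even the sign of the GTE in every heterogeneous mean field market, and adding cohorts does not repair this. The inventory comparison behind DD is nevertheless one point on a curve that ends exactly at the GTE. An arbitrarily small tilt in exposure reveals that curve within a single experiment. Interference bias can therefore be made as small as desired without dividing the market. In the Poisson model, the price of doing so at bounded tilt is a worst-case error that decays more slowly than any power of the sample size.

\appendix
\section{Proofs of Main Results}

Several constructions use \emph{disjoint unions} of markets, with zero propensity between components. Scaling a component's capacities and arrival rates by a common factor, with its intensities fixed, scales its booking rates and its GTE by that factor. Rates and GTEs add across components.

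\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:untilted}

Fix a design with $w\equiv1$ and a number $\eta\in(0,\frac16]$. All $O(\cdot)$ constants in this subsection are absolute.

\paragraph{A component.} For $t\in\{0,1\}$ and $b\in\{\frac12,1\}$, take one listing type of capacity $\frac12$ and two customer types. \emph{Responsive} customers have $A=B=\eta$ in arm $t$ and $A=B=0$ in the other arm. \emph{Background} customers have $A=b$ and $B=\ell$ in both arms. To choose $\ell$, first solve
\[
1/u_d=1+\eta\sum_z\beta_z\one[f_{dz}=t]\,v_z,\qquad
1/v_z=\tfrac32+\eta\sum_d\alpha_d\one[f_{dz}=t]\,u_d .
\]
This system is a sup-norm contraction on nonnegative vectors, also with countably many cohorts, and it does not involve $b$. Let $\bar v=\sum_z\beta_zv_z$, so that $\frac23-\eta\le\bar v\le\frac23$. Set $\ell=(1+b\bar v)/2$.

In every cohort, a background customer then fails to book with probability $1/(1+b\bar v)$. Background customers therefore contribute exactly $\frac12$ to $1/v_z$, and we have found a steady state. Since $\ell+\eta\le1$, all intensity row sums are at most $1$. The steady state is unique even with countably many cohorts: in the proof of Lemma~\ref{lem:unique}, the supremum $\kappa\le2$ of the ratios satisfies $\kappa\le(1+\kappa)/2$.

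Background customers book in cell $(d,z)$ at rate $\alpha_d\beta_zv_z/4$. Hence no cohort booking rate depends on $b$.

\paragraph{Its GTE.} When everyone is in the same arm, $v$ solves
\[
\frac1v=1+\frac{\ell}{1+bv}+\frac{y}{1+yv},
\]
with $y=\eta$ in arm $t$ and $y=0$ in the other arm. At $\ell=(1+2b/3)/2$ and $y=0$, the solution is $v=\frac23$. It is smooth in $(\ell,y)$ near this point, with
\[
-\frac{\partial v}{\partial y}=\Bigl(\frac94-\frac{b}{2(1+2b/3)}\Bigr)^{-1}=:G_b,\qquad G_1=\frac{20}{39},\quad G_{1/2}=\frac{16}{33}.
\]
Our $\ell$ is within $O(\eta)$ of that value. So the component has GTE $(2t-1)\,\eta G_b/2+O(\eta^2)$.

\paragraph{Two markets.} The first market is the union of the components $(t,b)=(1,1)$ and $(0,\frac12)$. The second is the union of $(1,\frac12)$ and $(0,1)$. Both lie in $\cM(1,\eta)$, and their cohort rates agree. Their GTEs are
\[
\pm\frac\eta2\,(G_1-G_{1/2})+O(\eta^2)=\pm\frac{2\eta}{143}+O(\eta^2).
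\]
Take $\eta$ to be the smaller of $\eps$ and a small absolute constant, and set $c=\eta/100$. \qed

\subsection{Proof of Theorem~\ref{thm:general} and Theorem~\ref{thm:main}(ii)}\label{app:general}

Let $s_z\in\mathcal S=\prod_j[0,\rho_j]$ be the available masses in cohort $z$, divided by $\beta_z$. Let $\iota_t$ place a vector in the coordinates $(\cdot,t)$. A steady state satisfies
\[
x_d=\sum_z\beta_zw_{dz}\,\iota_{f_{dz}}s_z,\qquad
\tau_j(\rho_j-s_{z,j})=\mu\,s_{z,j}\sum_d\alpha_dw_{dz}\,g_{(j,f_{dz})}(x_d).
\]
One exists by the Schauder--Tychonoff theorem, since solving the second equation for $s_{z,j}$ defines a continuous self-map of a product of copies of $\mathcal S$. Fix a steady state, and put
\[
\bar x^t=\sum_z\pi_z\,\iota_{t\,t_z}s_z,\qquad \bar B^t_j=\mu\sum_d\pi_d\,g_{(j,t\,t_d)}(x_d).
\]
By \eqref{eq:pool}, the vector $s_{(t,r)}$ solves the following system at $\sigma=\sigma_r$:
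\begin{equation}\label{eq:generalcurve}
F_j(s,\sigma):=s_j\bigl[\tau_j+(1-\sigma)\bar B_j^t+\sigma\mu\,g_{(j,t)}(x)\bigr]=\tau_j\rho_j,
\qquad x=(1-\sigma)\bar x^t+\sigma\iota_ts .
\end{equation}
For every $\sigma\in[0,1]$, Brouwer's theorem gives a solution in $\mathcal S$. Every nonnegative solution is positive and lies in $\mathcal S$.

The Jacobian $\partial F/\partial s$ has nonpositive off-diagonal entries. Write $\partial$ for the derivative in $x_{(k,t)}$. The $k$th column sum is at least
\[
\tau_k+\sigma\mu\Bigl(g_{(k,t)}+\sum_j\sigma s_j\,\partial g_{(j,t)}\Bigr)
\ \ge\ \tau_k+\sigma\mu\,\partial\Bigl(\sum_lx_lg_l\Bigr)\ \ge\ \tau_k .
\]
The first inequality uses $\sigma s_j\le x_{(j,t)}$ and $\partial g_l\le0$. So the Jacobian is strictly diagonally dominant by columns, and so is its average along any segment in $\mathcal S$. Such matrices are invertible. Hence $F(\cdot,\sigma)$ is injective on $\mathcal S$, and the solution $s^t(\sigma)$ is unique. By the analytic implicit function theorem, $s^t$ is real analytic on a neighborhood of $[0,1]$.

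Let $\Delta(\sigma)=\sum_j\tau_j(s_j^0(\sigma)-s_j^1(\sigma))$. Then $\Delta(\sigma_r)=\DD_r$. At $\sigma=1$, system \eqref{eq:generalcurve} describes the market with everyone in arm $t$, so $\Delta(1)=\GTE$. If two markets have the same contrasts, their curves agree at the points $\sigma_r\to0$. By the identity theorem, they agree at $1$. \qed

\subsection{Proof of Lemma~\ref{lem:analytic} and Theorem~\ref{thm:main}(iii)}\label{app:analytic}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
The entries of $\bar A^t$ and $\bar B^t$ lie in $[0,\Lambda]$, and they differ by at most $\eps$ between $t=0$ and $t=1$. Let $Z$ be the set of complex numbers at distance less than $1/(32\eps)$ from $[0,1]$. For $\zeta\in Z$, put $A^\zeta=A^0+\zeta(A^1-A^0)$, and define $B^\zeta,\bar A^\zeta,\bar B^\zeta$ in the same way.

For $(\sigma,\zeta)\in\Omega\times Z$, run the iteration of Lemma~\ref{lem:unique} on \eqref{eq:curve}, with $\zeta$ in place of $t$. We claim that all coordinates of all iterates have modulus at most $4$. The two updates have the same form, so we treat $u_i=1/D$, where
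\[
D=1+(1-\sigma)\bar A_i^\zeta+\sigma(A^\zeta v)_i .
\]
Choose $\zeta_0\in[0,1]$ within $1/(32\eps)$ of $\zeta$, and let $D_0$ be the same expression at $\zeta_0$. On $\Omega$, both $|\sigma|$ and $|1-\sigma|$ are below $1+r_0\le\frac{17}{16}$. So if all $|v_j|\le4$, then
\[
|D-D_0|\le\frac{17}{16}\cdot\frac{\eps+4\eps}{32\eps}<\frac3{16}.
\]

\emph{Case 1: $|\sigma|\le2r_0$.} Here $\re D_0\ge1-8r_0\Lambda=\frac12$. Thus $\re D>\frac14$ and $|u_i|\le4$.

\emph{Case 2: $|\sigma|>2r_0$.} Since $\re\sigma>-r_0$, we have $\sigma=|\sigma|e^{\mathrm i\varphi}$ with $|\varphi|\le2\pi/3$. Let $\omega=e^{\mathrm i\varphi/2}$. We add to the induction hypothesis that $\re(\omega v_j)\ge0$ for all $j$, which holds at $v=0$. Since $\bar\omega\sigma=|\sigma|\omega$,
\[
\re(\bar\omega D_0)=\cos\frac\varphi2\,\Bigl(1+\bar A_i^{\zeta_0}(1-|\sigma|)\Bigr)+|\sigma|\sum_jA_{ij}^{\zeta_0}\re(\omega v_j)\ \ge\ \frac12(1-\Lambda r_0)=\frac{15}{32}.
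\]
Thus $\re(\bar\omega D)>\frac14$. This gives $|u_i|\le4$ and $\re(\omega u_i)=\re(\bar\omega D)/|D|^2>0$, which closes the induction.

The iterates are therefore holomorphic and uniformly bounded on $\Omega\times Z$. They converge on $[0,1]^2$ by Lemma~\ref{lem:unique}. A holomorphic function on $\Omega\times Z$ is determined by its values on that square. By Montel's theorem, the iterates of $v$ converge everywhere to a holomorphic function $v(\sigma,\zeta)$ bounded by $4$. For $\zeta\in[0,1]$, Cauchy's estimate gives $|\partial v_j/\partial\zeta|\le128\eps$. Integrating over $\zeta$ and using $\sum_jc_j=1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
With $L=8\Lambda$ we have $r_0=1/(2L)$. Put $y=L\sigma/(1+L\sigma)$ and $\varrho=(2L+1)/(2L+3)$. The inverse map $\sigma=y/(L(1-y))$ sends $\{|y|<\varrho\}$ onto the disc with diameter
\[
\Bigl(-\frac{\varrho}{L(1+\varrho)},\ \frac{\varrho}{L(1-\varrho)}\Bigr)\subset(-r_0,\,1+r_0).
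\]
So $F(y)=\Delta(\sigma(y))$ is holomorphic and bounded by $128\eps$ for $|y|<\varrho$. Let $y_r$ be the image of $\sigma_r$, and let $y_*=L/(L+1)$ be the image of $1$. Direct calculation gives
\[
\gamma_r=\prod_{k\ne r}\frac{y_*-y_k}{y_r-y_k},\qquad \frac{y_*}{\varrho}=1-\frac1J .
\]
By Lemma~\ref{lem:curve} and the residue theorem, for $y_*<\varrho'<\varrho$,
\[
\GTE-\XDD=\frac1{2\pi\mathrm i}\oint_{|y|=\varrho'}\frac{F(y)}{y-y_*}\prod_{r=0}^{n-1}\frac{y_*-y_r}{y-y_r}\,dy .
\]
Since $0\le y_r<y_*$, each factor in the product has modulus at most $y_*/\varrho'$. Letting $\varrho'\to\varrho$ bounds the error by $128\eps J(1-1/J)^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

\paragraph{Linearization.} As $\eta\to0$, every cohort tends to the control steady state $(u,v)$, by compactness and uniqueness. Treated cohorts carry half of the pool weight. Writing $B^1=B^0+\eta B'$, we get
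\[
\bar A^1-\bar A^0=\tfrac\eta2A'v+o(\eta),\qquad \bar B^1-\bar B^0=\tfrac\eta2B'u+o(\eta).
\]
Let $\phi_{ij}=\lambda_iA^0_{ij}u_iv_j$ be the control booking flows, and define
\[
x_i=\frac{\lambda_i}{u_i}\lim_{\eta\to0}\frac{u_i^0(\sigma)-u_i^1(\sigma)}\eta,\qquad
y_j=\frac{c_j}{v_j}\lim_{\eta\to0}\frac{v_j^0(\sigma)-v_j^1(\sigma)}\eta .
\]
Subtracting the two versions of \eqref{eq:curve} and linearizing gives
\begin{equation}\label{eq:linear}
\begin{gathered}
x_i=\frac{1+\sigma}2\sum_jh_{ij}-\sigma\sum_j\frac{\phi_{ij}}{c_j}y_j,\qquad
y_j=\frac{1+\sigma}2\sum_ih_{ij}-\sigma\sum_i\frac{\phi_{ij}}{\lambda_i}x_i,\\
\lim_{\eta\to0}\frac{\Delta(\sigma)}\eta=\sum_jv_jy_j .
\end{gathered}
\end{equation}
Write the first line as $(I+\sigma H)(x,y)=\frac{1+\sigma}2\mathbf h$, where $\mathbf h$ stacks the row and column sums of $h$. The matrix $H$ is nonnegative, with column sums $1-u_i$ and $1-v_j$. So $I+\sigma H$ is invertible, and the implicit function theorem justifies the limits above. Since $H$ exchanges the two sides, $\|H^2\|_{1\to1}\le\bar p\bar q$.

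\paragraph{Displacement chains.} The Neumann series gives
\[
\lim_{\eta\to0}\frac{\Delta(\sigma)}\eta=\frac{1+\sigma}2\sum_{k\ge0}(-\sigma)^k\theta_k,\qquad \theta_k=\sum_jv_j(H^k\mathbf h)_j .
\]
Any nonnegative stacked vector $\xi$ satisfies $\sum_jv_j\xi_j\le\|\xi\|_1-\|H\xi\|_1$. Apply this to $H^k|\mathbf h|$ and telescope. The coefficients of $\sigma^k$ with $k\ge n$ then have absolute sum at most
\[
\sum_{k\ge n-1}|\theta_k|\le\bigl\|H^{n-1}|\mathbf h|\bigr\|_1\le2(\bar p\bar q)^{\lfloor(n-1)/2\rfloor}\sum_{i,j}|h_{ij}| .
\]

\paragraph{Extrapolating monomials.} With $L=0$, the error $1-\sum_r\gamma_r\sigma_r^k$ vanishes for $k<n$. For $k\ge n$, Newton's interpolation formula shows that it equals $\prod_r(1-\sigma_r)$ times the sum of all monomials in $\sigma_0,\dots,\sigma_{n-1}$ of degree at most $k-n$. The sum of all monomials of every degree is $\prod_r(1-\sigma_r)^{-1}$, so this error lies in $[0,1]$. The theorem follows. \qed

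\subsection{A Family of Hard Markets}\label{app:family}

Fix a design of tilt at most $\delta<\infty$ with $K$ listing cohorts. From here on, $C$, $\eta_0$ and the $O(\cdot)$ constants depend only on $\delta$. In particular, they do not depend on the number of cohorts.

Give functions on cohorts the means and inner products defined by $\alpha$ and $\beta$. Let
\[
(Ty)_d=\sum_z\beta_zw_{dz}y_z,\qquad (Sy)_d=\sum_z\beta_zw_{dz}f_{dz}y_z .
\]
By \eqref{eq:balance}, the operators $T,T^*,S,S^*$ have norm at most $1$ in the sup norm, and $T,T^*$ preserve constants and means. Let $s_1,\dots,s_{K-1}$ be the eigenvalues of $T^*T$ on mean-zero functions.

On such functions, $T$ agrees with the operator whose kernel is $w-e^{-\delta}\ge0$. That kernel has weighted row and column sums $1-e^{-\delta}$, so $0\le s_k\le1-e^{-\delta}$ by the Schur test. Also $\operatorname{tr}T^*T=\sum_{d,z}\alpha_d\beta_zw_{dz}^2\le e^\delta$. Using $1-s\ge e^{-s/(1-s)}$, we obtain
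\begin{equation}\label{eq:spectrum}
\sum_ks_k\le e^\delta,\qquad \prod_k(1-s_k)\ge\kappa_\delta:=\exp(-e^{2\delta}).
\end{equation}
For $p\in\mathbb C$, let $\Gamma(p)=\min\{1,\min_k|1-ps_k/3|\}$.

\begin{lemma}\label{lem:family}
There are matrix-valued rational functions $Y_0\equiv1,Y_1,Y_2,\dots$ of $p$ and, for $p\in[\frac16,\frac13]$ and $0<\eta\le\eta_0$, markets $\mathfrak m(p,\eta)\in\cM(1,\eta)$ such that:
\begin{enumerate}
\item[(a)] The GTE of $\mathfrak m(p,\eta)$ is $\frac\eta3\bigl(2-\frac4{3-p}\bigr)+O(\eta^2)$.
\item[(b)] Its cohort rates are $Q_{dz}=\frac13\alpha_d\beta_zw_{dz}Y_{dz}$, where $Y=\sum_\ell\eta^\ell Y_\ell(p)$ has entries at least $\frac12$.
\item[(c)] The finite poles of $Y_\ell$ lie among the points $3/s_k$ and have order at most $2\ell$. Away from those points,
$\|Y_\ell(p)\|_\infty\le2\bigl(C(1+|p|)^5/\Gamma(p)^2\bigr)^\ell$, where $\|\cdot\|_\infty$ is the largest modulus of an entry.
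\item[(d)] $Y_1(p)\prod_k(1-ps_k/3)$ is a polynomial of degree at most $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose the experimental steady state first and then fit a market to it. Let $q=\frac13$. We look for functions $x,y$ of mean one and scalars $\bar u,\bar v$ with
\begin{equation}\label{eq:normalized}
1/x=\bar u+p\,(T+\eta S)y,\qquad 1/y=\bar v+q\,(T^*+\eta S^*)x .
\end{equation}
Write $x=1+\xi$ and $y=1+\chi$, and let $\Pi$ subtract the mean. The means of the two equations define $\bar u$ and $\bar v$. What remains is
\begin{equation}\label{eq:fixed}
\mathcal L_p(\xi,\chi):=(\xi+pT\chi,\ \chi+qT^*\xi)
=\Pi\Bigl(\frac{\xi^2}{1+\xi}-\eta pS(1+\chi),\ \frac{\chi^2}{1+\chi}-\eta qS^*(1+\xi)\Bigr).
\end{equation}

\emph{The linear part.} On mean-zero pairs, $\mathcal L_p(\xi,\chi)=(g,g')$ is solved by
\begin{equation}\label{eq:inverse}
\chi=(I-pqT^*T)^{-1}(g'-qT^*g),\qquad \xi=g-pT\chi .
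\end{equation}
Since $T^*T$ is self-adjoint, $\mathcal L_p^{-1}$ is rational in $p$, with at most simple poles at the points $3/s_k$. We have
\[
(I-pqT^*T)^{-1}=I+pq\,T^*T(I-pqT^*T)^{-1},\qquad \|T^*\|_{2\to\infty}\le e^\delta,\qquad \|T\|_{2\to2}\le1 .
\]
Hence $\mathcal L_p^{-1}$ has norm at most $E=3e^\delta(1+|p|)^2/\Gamma(p)$ in the sup norm.

\emph{The nonlinear system.} Let $\varrho=1/(32E)$, and let $\eta$ be complex with
\[
|\eta|\le\eta_p:=\frac1{256E^2(1+|p|)} .
\]
Apply $\mathcal L_p^{-1}$ to the right side of \eqref{eq:fixed}. On the sup-norm ball of radius $\varrho$, the resulting map is bounded by $2E\bigl(2\varrho^2+2|\eta|(1+|p|)\bigr)<\varrho$. Its Lipschitz constant is at most $2E\bigl(3\varrho+|\eta|(1+|p|)\bigr)<\frac12$. So it has a fixed point, which is holomorphic in $\eta$, vanishes at $\eta=0$, and is real when $p$ and $\eta$ are real.

Put $Y_{dz}=(1+\eta f_{dz})x_dy_z$, and let $Y_\ell(p)$ be its Taylor coefficients in $\eta$. Since $|Y_{dz}-1|\le\frac12$, Cauchy's estimate gives the bound in (c).

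Next compare coefficients of $\eta^\ell$ in \eqref{eq:fixed}. By induction, the coefficient $(\xi_\ell,\chi_\ell)$ is rational in $p$, with poles only at the points $3/s_k$ and of order at most $2\ell-1$. Indeed, every term on the right side then has poles of order at most $2\ell-2$, and $\mathcal L_p^{-1}$ adds one. This completes (c). For (d), note that $(Y_1)_{dz}=f_{dz}+(\xi_1)_d+(\chi_1)_z$, and apply \eqref{eq:inverse} with $g=-p\,\Pi S1$ and $g'=-q\,\Pi S^*1$.

\emph{The market.} For $p\in[\frac16,\frac13]$ we have $\Gamma(p)\ge\frac89$, so $\eta_p\ge1/C$. For small $\eta>0$, it follows that $\xi,\chi=O(\eta)$, $\bar u=1-p+O(\eta)$ and $\bar v=1-q+O(\eta)$. Let $\mathfrak m(p,\eta)$ have one type on each side, capacity $1$, and
\[
A^0=\frac p{\bar u\bar v},\qquad B^0=\frac q{\bar u\bar v},\qquad P^1=(1+\eta)P^0 .
\]
Both intensities are at most $\frac34+O(\eta)$, so the market lies in $\cM(1,\eta)$ for small $\eta$. By \eqref{eq:normalized}, the pair $(\bar ux,\bar vy)$ solves \eqref{eq:exp}. This gives (b).

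At $\eta=0$, the control steady state is $(1-p,1-q)$ and the booking rate is $q$. By \eqref{eq:linear} with $\sigma=1$ and $h=q$, the derivative of the booking rate under a proportional lift is
\[
\frac{q(1-p)(1-q)}{1-pq}=\frac13\Bigl(2-\frac4{3-p}\Bigr).
\]
The booking rate of a one-type market is smooth in $(A,B)$, and our intensities are within $O(\eta)$ of their values at $\eta=0$. This gives (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iv) and (v)}\label{app:lower}

\paragraph{Two mixtures.} For an integer $M\ge1$, let $p_r=(1+r/M)/6$ for $0\le r\le M$. Denote the $M$th divided difference by
\[
[\varphi]=\sum_r\frac{\varphi(p_r)}{\prod_{k\ne r}(p_r-p_k)} .
\]
It vanishes on polynomials of degree below $M$. Let $D$ be a product of factors $1-ps_k/3$, possibly repeated, with $\deg D<M$. Put $\nu_r=D(p_r)/\prod_{k\ne r}(p_r-p_k)$. Then $\sum_r\nu_r=0$, and since $|D(p_r)|\le1$,
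\[
|\nu_r|\le\frac{(6M)^M}{r!\,(M-r)!}\le(12e)^M<33^M .
\]
So the weights $\omega_r^\pm=(1\pm33^{-M}\nu_r)/(M+1)$ are positive and sum to one. Let $\mathfrak m^\pm\in\cM(1,\eta)$ be the disjoint union of the markets $\mathfrak m(p_r,\eta)$ with capacities $\omega_r^\pm$. Let $Y^\pm$ be the corresponding averages of $Y$. For any function $\varphi$,
\begin{equation}\label{eq:mix}
\sum_r(\omega_r^+-\omega_r^-)\,\varphi(p_r)=\frac{2\cdot33^{-M}}{M+1}\,[D\varphi].
\end{equation}
The function $(D(p)-D(3))/(3-p)$ is a polynomial of degree below $M$. Therefore
\[
\Bigl[\frac{D(p)}{3-p}\Bigr]=\frac{D(3)}{\prod_r(3-p_r)}\ge3^{-M-1}D(3).
\]
By Lemma~\ref{lem:family}(a),
\begin{equation}\label{eq:gap}
|\GTE(\mathfrak m^+)-\GTE(\mathfrak m^-)|\ \ge\ \frac{8\,\eta\,D(3)}{9(M+1)\,99^M}-C\eta^2 .
\end{equation}

\paragraph{Proof of (iv).} Take $D=\prod_k(1-ps_k/3)$ and $M=K+1$. By Lemma~\ref{lem:family}(d), $[DY_0]=[DY_1]=0$. So the cohort rates of the two markets differ by $O(\eta^2)$, and the two values of a Lipschitz estimator differ by $o(\eta)$. By \eqref{eq:spectrum}, $D(3)\ge\kappa_\delta$. Now \eqref{eq:gap} shows that the lower limit in (iv) is at least
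\[
\frac{4\kappa_\delta}{9(K+2)\,99^{K+1}}\ge c_\delta\,100^{-K}.
\]

\paragraph{Lower bound in (v).} Let $M$ be large in terms of $\delta$ and $\eps$. Set $m=\lceil\log M\rceil$ and $\eta=e^{-5M}$, so that $\eta\le\min\{\eps,\eta_0\}$.

By \eqref{eq:spectrum}, at most $e^\delta\sqrt M$ of the points $3/s_k$, counted with multiplicity, lie below $2\sqrt M+1$. We can therefore choose $R\in[\sqrt M,2\sqrt M]$ at distance at least $e^{-\delta}/4$ from all the points $3/s_k$. Then $\Gamma(p)\ge1/(CR)$ on the circle $|p|=R$. Take
\[
D(p)=\prod_{k:\ s_k>3/R}(1-ps_k/3)^{2m}.
\]
Its degree is at most $2me^\delta\sqrt M<M$. By \eqref{eq:spectrum}, $D(3)\ge\kappa_\delta^{2m}$, and $|D|\le e^{Cm\sqrt M}$ on the circle.

For $\ell\le m$, Lemma~\ref{lem:family}(c) shows that $DY_\ell$ has no poles in $|p|\le R$. Hence
\[
\bigl\|[DY_\ell]\bigr\|_\infty=\Bigl\|\frac1{2\pi\mathrm i}\oint_{|p|=R}\frac{D(p)Y_\ell(p)}{\prod_r(p-p_r)}\,dp\Bigr\|_\infty
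\le\frac{2R\,e^{Cm\sqrt M}(CR^7)^m}{(R-1)^{M+1}}\le M^{-M/3}.
\]
At each node $p_r$, the terms with $\ell>m$ sum to at most $4(C\eta)^{m+1}\le M^{-M}$. Using \eqref{eq:mix}, \eqref{eq:gap} and $99<e^5$, we obtain for large $M$
\[
\|Y^+-Y^-\|_\infty\le M^{-M/3},\qquad |\GTE(\mathfrak m^+)-\GTE(\mathfrak m^-)|\ge e^{-10M}.
\]

The Hellinger affinity between the two laws of the Poisson counts is
\[
\exp\Bigl(-\frac N2\sum_{d,z}\bigl(\sqrt{Q^+_{dz}}-\sqrt{Q^-_{dz}}\bigr)^2\Bigr)\ \ge\ \exp\bigl(-NM^{-2M/3}\bigr).
\]
Here we used $Y^\pm\ge\frac12$ and $\sum_{d,z}\alpha_d\beta_zw_{dz}=1$. Choose $M=\lceil2\log N/\log\log N\rceil$. Then $NM^{-2M/3}=N^{-1/3+o(1)}$, so for large $N$ the total variation distance is at most $\frac12$. In one of the two markets, any estimator then errs by at least $e^{-10M}/2$ with probability at least $\frac14$. Its root mean squared error is at least
\[
\tfrac14e^{-10M}\ge N^{-21/\log\log N}.
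\]
The threshold on $N$ does not depend on the design.

\paragraph{Upper bound in (v).} We may assume $\delta\le1$. Use $\cD_n(\delta)$ with $L=8\Lambda$, and replace each $Q_{dz}$ by its count divided by $N$. The resulting estimates of the $\bar Q_z$ are independent and unbiased, with variance at most $2n/N$. The affinities are spaced $\delta/(4n^2)$ apart, so
\[
\sum_r|\gamma_r|\le\frac{(8n^2/\delta)^{n-1}}{(n-1)!}\le\frac{(8n^2/\delta)^{n}}{n!}\le\Bigl(\frac{22n}\delta\Bigr)^n .
\]
By (iii), the root mean squared error is at most
\[
128\,\eps Je^{-n/J}+2\sqrt{n/N}\,(22n/\delta)^n .
\]
Take $n=\lfloor\log N/(4\log\log N)\rfloor$. The second term is $N^{-1/4+o(1)}$. Since $4J\le612\Lambda^2$, the stated bound holds for large $N$.

\paragraph{The endpoints.} The bound $R_0(N)\ge c$ follows from (i), because the two markets there give the same law of the counts. Under the budget split, \eqref{eq:exp} separates into the two systems \eqref{eq:global}. So $\bar Q_1-\bar Q_0=\GTE$, and its estimate from the counts has variance at most $4/N$. \qed

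\end{document}
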